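# Approximate Embedding of Statistical-Query Learnable Classes in Half-Spaces: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a class that is easy to learn can be embedded in half-spaces of small dimension, when the embedding may mislabel a fraction of the hypothesis–input pairs. Ease of learning is measured by the number and tolerance of statistical queries. Running time is not bounded.

We first show that, under any distributions on inputs and hypotheses, every class with direct and dual VC-dimension at most $d$ embeds with error $\varepsilon$ in a class that is learnable under all distributions with query complexity polynomial in $d/\varepsilon$ and the inverse accuracy. Both dimensions necessarily enter this bound.

Our main result determines the embedding error that learnability guarantees. A finite class that is weakly learnable under adversarial label noise of rate $\eta$ embeds in half-spaces with error $\frac12-\eta$, in dimension polynomial in the query complexity. For fixed $\eta$ and $\delta>0$ with $\eta+\delta<\frac12$, there are classes with $2^n$ hypotheses and inputs that tolerate this noise under every distribution with query complexity $\mathrm{poly}(n)$, yet need dimension $\Omega(2^n)$ for error $\frac12-\eta-\delta$ under the uniform distributions. The lower bound assumes nothing about margin or precision.

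## 1 Introduction

A standard way to simplify a learning problem is to represent its inputs so that all of its hypotheses become half-spaces. Exact representations of small dimension are rare. Alon, Frankl and Rödl [2] showed this for general sign matrices, and Ben-David, Eiron and Simon [5] for classes of small VC-dimension. Learning, however, only needs a representation that is correct on most hypothesis–input pairs. Such a representation always exists in dimension exponential in the VC-dimension [11, 13].

Tishby and Troyansky [21] proposed that polynomial dimension suffices for *informative* classes. These have comparable direct and dual VC-dimensions, and their hypotheses remain noticeably correlated when the distributions are restricted. They expected this to cover most classes that incremental algorithms can learn. Behind the proposal is a general question: is a class that is easy to learn nearly linear in some small representation?

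The question has returned in the language of statistical queries [16]. Sherstov [19] showed that small statistical-query dimension does not give a small exact representation. Feldman, Kamath and Srebro [9] asked whether distribution-free learnability by statistical queries does. Patel [18] answered no, with a quasi-polynomial lower bound on the exact dimension. Related separations for gradient descent appear in [3, 24]. For approximate representations, Karchmer and Malach [14] stated a positive answer.

In section 3 we study approximate embedding between general classes. The classes that can be approximated by informative or query-learnable ones, with polynomial parameters, turn out to be exactly those with polynomial direct and dual VC-dimension.

Our main result is in section 4. The advantage over $\frac12$ that learnability guarantees to a polynomial-dimensional embedding equals the rate of label noise that the learner tolerates. Any fixed improvement can require dimension proportional to the size of the input space. Without noise tolerance, no fixed advantage is guaranteed. Compared with [18], the lower bound is exponential and holds for embeddings that are only slightly better than guessing.

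In section 5 we discuss the consequences for [14, 21]. Our classes come from random constructions and our learners are efficient in queries only, so the results do not replace separations that concern a particular training algorithm.

## 2 Preliminaries

**Definition 1 (Classes and their metrics)** A class is a measurable label function $A:\mathcal H\times\mathcal X\to\{\pm1\}$. We identify $h\in\mathcal H$ with the function $A(h,\cdot)$. The dual class exchanges the two arguments. Distributions $D$ on $\mathcal X$ and $P$ on $\mathcal H$ give the pseudo-metrics
$$d_D(h,h')=\Pr_{x\sim D}[A(h,x)\ne A(h',x)],\qquad d_P(x,x')=\Pr_{h\sim P}[A(h,x)\ne A(h,x')].$$
We write $\langle f,g\rangle_D=\mathbb E_D[fg]$.

**Definition 2 (Embedding)** An embedding of $A$ in a class $A'$ is a pair of maps $\mathcal H\to\mathcal H'$ and $\mathcal X\to\mathcal X'$, both written $r$. Its error is
$$\Pr_{h\sim P,\ x\sim D}\big[A'(r(h),r(x))\ne A(h,x)\big].$$
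An embedding in half-spaces of dimension $M$ has $A'(w,z)=\operatorname{sgn}\langle w,z\rangle$ on $\mathbb R^M\times\mathbb R^M$, with $\operatorname{sgn}0=1$.

Small error implies faithfulness in the sense of [21].

**Proposition 1** *Give $A'$ the image distributions. An embedding of error $\varepsilon$ changes the distance between two random hypotheses by more than $\sqrt{2\varepsilon}$ with probability at most $\sqrt{2\varepsilon}$. The same holds for inputs.*

**Proof:** Let $e(h)$ be the error conditioned on $h$. The distance between $h$ and $h'$ changes by at most $e(h)+e(h')$, which has mean $2\varepsilon$. Apply Markov's inequality. ∎

**Definition 3 (Informative classes)** Put
$$\gamma(D,P)=\mathbb E_{h,h'}\big(1-2d_D(h,h')\big)^2=\mathbb E_{x,x'}\big(1-2d_P(x,x')\big)^2 .$$
Both expressions equal $\mathbb E[A(h,x)A(h,x')A(h',x)A(h',x')]$. A class is $\gamma$-informative if $\gamma(D,P)\ge\gamma$ for all $D$ and $P$.

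The condition in [21] is phrased as a variance bound for almost every hypothesis. The proof there uses the second moment of the distance about $\frac12$. Definition 3 takes the average of that moment and requires the bound for every pair of distributions. All our statements about informative classes refer to this definition.

**Definition 4 (Learning by statistical queries)** The learner knows a finite class. It has access to an unknown distribution $\mu$ on $\mathcal X\times\{\pm1\}$ only through queries $\phi:\mathcal X\times\{\pm1\}\to[-1,1]$. Each is answered by an arbitrary number within $\tau$ of $\mathbb E_\mu\phi$. A $(q,\tau)$-learner makes at most $q$ queries and outputs $f:\mathcal X\to\{\pm1\}$. Its query complexity is polynomial if $q$ and $1/\tau$ are. Write
$$\mathrm{err}_\mu(f)=\Pr_\mu[f(x)\ne y],\qquad \mathrm{opt}(\mu)=\min_{h}\mathrm{err}_\mu(h).$$

1. The learner *learns to error $\alpha$ without noise* if $\mathrm{err}_\mu(f)\le\alpha$ for every $\mu$ with $\mathrm{opt}(\mu)=0$.
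2. It *tolerates noise $\eta$ under $D$* if $\mathrm{err}_\mu(f)\le\frac12-\tau$ for every $\mu$ with marginal $D$ and $\mathrm{opt}(\mu)\le\eta$.

A randomized learner must succeed with probability at least $2/3$. The learners we construct are deterministic and do not know the marginal.

The next lemma is a form of the usual argument for statistical-query lower bounds [6].

**Lemma 2** *Suppose a $(q,\tau)$-learner tolerates noise $\eta\ge0$ under $D$. There is a positive semidefinite operator $K$ on $L^2(D)$, of trace at most $q+1$, with the following property. If $b:\mathcal X\to[-1,1]$ satisfies $\langle b,h\rangle_D\ge1-2\eta$ for some $h\in\mathcal H$, then $\langle b,Kb\rangle_D\ge\frac23\tau^2$.*

**Proof:** Run the learner, giving each query $\phi_i$ the null answer $\frac12\mathbb E_D[\phi_i(x,1)+\phi_i(x,-1)]$. Let $g_0$ be the output and put $g_i(x)=\frac12(\phi_i(x,1)-\phi_i(x,-1))$. Define
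$$Kb=\mathbb E\sum_i\langle b,g_i\rangle_D\,g_i,$$
where the expectation is over the learner's coins. Since $|g_i|\le1$, the trace is at most $q+1$.

Let $\mu$ have marginal $D$ and $\mathbb E[y\mid x]=b(x)$. Then $\mathrm{opt}(\mu)\le\eta$, and $\mathbb E_\mu\phi_i$ differs from the null answer by $\langle b,g_i\rangle_D$. Consider the oracle that gives the null answer when it is allowed and the exact answer otherwise.

If $\sum_i\langle b,g_i\rangle_D^2\le\tau^2$, the learner follows the null run. Its output has error at least $\frac12-\frac\tau2$, so it fails. The sum therefore exceeds $\tau^2$ with probability at least $2/3$. ∎

**Corollary 3** *If a class has, for every $D$, a $(q,\tau)$-learner that tolerates noise $0$ under $D$, then it is $\gamma$-informative with $\gamma=\big(2\tau^2/(3q+3)\big)^2$.*

**Proof:** Let $\Sigma b=\mathbb E_{h\sim P}\langle b,h\rangle_D\,h$, so that $\operatorname{tr}\Sigma^2=\gamma(D,P)$. Apply Lemma 2 with $b=h$ and average over $h$:
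$$\tfrac23\tau^2\le\operatorname{tr}(K\Sigma)\le(q+1)\|\Sigma\|\le(q+1)\sqrt{\gamma(D,P)}.\qquad∎$$

We use four known results. Norms and expectations on the cube $\{\pm1\}^k$ refer to the uniform distribution.

**Theorem 4**

- (a) (Haussler [11].) *In a class of VC-dimension at most $d$, a set of hypotheses at pairwise $d_D$-distance greater than $s\in(0,1]$ has size at most $e(d+1)(2e/s)^d$.*
- (b) (Warren [22]; see [1].) *If $m\ge\ell$, then $m$ polynomials of degree at most two in $\ell$ real variables take at most $(16em/\ell)^\ell$ sign patterns in $\{-,0,+\}^m$.*
- (c) (Bonami; see [17].) *A polynomial $G$ of degree at most $j$ on the cube satisfies $\|G\|_p\le(p-1)^{j/2}\|G\|_2$ for $p\ge2$.*
- (d) (Diakonikolas et al. [8], in the dual form of [4].) *For every $\sigma>0$ there is an integer $J=J(\sigma)\ge1$, independent of $k$, with this property. For every half-space indicator $F:\{\pm1\}^k\to\{0,1\}$, some polynomial $g$ of degree at most $J$ has $g\le F$ on the cube and $\mathbb E(F-g)\le\sigma$.*

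## 3 Approximate embedding in learnable classes

Parity functions are the standard example of a class that is neither informative nor learnable by statistical queries. We show that a small change of the labels removes both obstacles, for this and every other class of small direct and dual VC-dimension.

**Theorem 5 (Universal embedding in learnable classes)** *Let a class have direct and dual VC-dimension at most $d$, where $d\ge1$. For all $D$, $P$ and $0<\varepsilon<\frac12$, it embeds with error at most $\varepsilon$ in a finite class with the following properties, for some $k=O(d^2\varepsilon^{-1}\log^2(1/\varepsilon))$.*

1. *For every $\alpha\in(0,1)$, the class and its dual are learned to error $\alpha$ without noise by $(2k,\alpha/(3k))$-learners.*
2. *The class is $\Omega(k^{-6})$-informative, and both of its VC-dimensions are $O(d\log(1/\varepsilon))$.*

For one fixed distribution, a class can be made learnable by writing the name of each hypothesis into some of its labels, as in the masked parities of [15]. Here the distribution may depend on the target and avoid all the changed labels. We choose the changes so that avoiding them also gives the name away.

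**Lemma 6** *Under the assumptions of Theorem 5, the class embeds with error at most $\varepsilon/2$ in a class with at most $2^n$ hypotheses and $2^n$ inputs, where $n=O(d\log(1/\varepsilon))$.*

**Proof:** Take a maximal $\varepsilon/4$-separated set of hypotheses and map each hypothesis to a nearest member. Let $P_0$ be the image of $P$. Do the same for the inputs, using $d_{P_0}$. Each replacement changes a random label with probability at most $\varepsilon/4$. Theorem 4(a) bounds both sets. ∎

**Lemma 7** *Let $|\mathcal H|,|\mathcal X|\le2^n$ with $n\ge1$, let $0<\varepsilon<1$, and put $k=\lceil72n^2/\varepsilon\rceil$. For all $A$, $D$ and $P$, one can change $A$ on a set of measure at most $\varepsilon$ so that property 1 of Theorem 5 holds.*

**Proof:** Give each $h$ a set $S_h\subseteq[k]$ and each $x$ a set $T_x\subseteq[k]$, including every element independently with probability $6n/k$. Define
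$$A'(h,x)=\begin{cases}+1&\text{if }S_h\cap T_x\ne\emptyset,\\ A(h,x)&\text{otherwise.}\end{cases}$$
A given pair of sets intersects with probability at most $36n^2/k\le\varepsilon/2$. So the changed labels have measure at most $\varepsilon$ with probability at least $\frac12$.

A random set misses a fixed $Z\subseteq[k]$ of size at least $k/2$ with probability at most $e^{-3n}\le2^{-4n}$. The probability that some such $Z$ is missed by $k$ of our sets is at most $2^k(2^{n+1}2^{-4n})^k<\frac12$. Fix a choice for which the changes have measure at most $\varepsilon$ and
$$\text{every }Z\text{ with }|Z|\ge k/2\text{ is missed by fewer than }k\text{ of the sets }S_h,\,T_x.\tag{1}$$
This is a disperser property, used here for list decoding as in [20].

Let $h^*$ be the target and $\tau=\alpha/(3k)$. For each $i\in[k]$ the learner queries $\Pr[i\in T_x,\ y=-1]$, as in the elimination algorithm for disjunctions [16]. Let $Z$ be the set of $i$ with answer at most $\tau$. Then $S_{h^*}\subseteq Z$, and the true probability is at most $2\tau$ for each $i\in Z$.

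*Case $|Z|\le k/2$.* By (1), applied to the complement of $Z$, fewer than $k$ hypotheses have $S_h\subseteq Z$. Query the error of each and output the one with the smallest answer. Its error is at most $2\tau$.

*Case $|Z|>k/2$.* Predict $+1$ whenever $T_x$ meets $Z$. This contributes error at most $2k\tau$. By (1), fewer than $k$ inputs remain. For each remaining $x_0$, query $\mathbb E[y\,\mathbf 1(x=x_0)]$ and predict the sign of the answer. The prediction can be wrong only if $x_0$ has mass at most $\tau$. The total error is at most $3k\tau=\alpha$.

The construction is symmetric in $h$ and $x$, so the same learner works for the dual. ∎

**Proof of Theorem 5:** Apply Lemma 6, and then Lemma 7 with $\varepsilon/2$ and the image distributions. Corollary 3, for the learner with $\alpha=\frac14$, gives informativeness. Both VC-dimensions are at most $n$. ∎

### 3.1 Necessity of both dimensions

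**Theorem 8** *Suppose that, for all $D$ and $P$, a class embeds with error at most $\frac1{10}$ in some $\gamma$-informative class. Then its direct and dual VC-dimensions are at most $50/\gamma$.*

**Proof:** If a class shatters $v$ inputs, take $D$ uniform on them and $P$ uniform on $2^v$ hypotheses realizing all labelings. Then $\gamma(D,P)=1/v$. So a $\gamma$-informative class has VC-dimension at most $1/\gamma$, and also $\gamma\le1$.

Suppose the given class shatters $m>50/\gamma$ inputs, and choose $D,P$ in the same way. Let $\mathsf H$ denote binary entropy. By Sauer's lemma, the class receiving the embedding induces at most $2^{\mathsf H(1/50)m}$ labelings on the images of these inputs. The number of labelings within Hamming distance $m/5$ of one of them is at most
$$2^{(\mathsf H(1/50)+\mathsf H(1/5))m}<2^{0.87m}<2^{m-1}.$$
More than half of the hypotheses thus have error above $\frac15$, a contradiction. The dual statement follows by symmetry. ∎

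Tishby and Troyansky asked for a description of the problems whose two VC-dimensions are polynomially related. Theorems 5 and 8 supply one. The dual dimension is polynomial in the direct dimension $d$ exactly when, for every pair of distributions, the class embeds with error $\frac1{10}$ in a $1/\mathrm{poly}(d)$-informative class.

## 4 Approximate representations by half-spaces

Put $c(\delta)=\delta^2/(40\ln(4/\delta))$. Our main result is the following.

**Theorem 9 (The embedding threshold)**

1. *Let $0\le\eta<\frac12$. Suppose a finite class has a $(q,\tau)$-learner that tolerates noise $\eta$ under $D$. Then it embeds in half-spaces of dimension at most $2(q+1)/\tau^2+1$, with error at most $\frac12-\eta$ under $D$ for every hypothesis.*

2. *Fix $\eta,\delta>0$ with $\eta+\delta<\frac12$. There is $C=C(\delta)$ such that, for every $n\ge2$, some class with $2^n$ hypotheses and $2^n$ inputs has the following properties.*
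   - *For every $\alpha\in(0,1)$, a $(n^C/\alpha,\ \alpha^2/n^C)$-learner achieves, for every $\mu$,*
   $$\mathrm{err}_\mu(f)\le\frac{\mathrm{opt}(\mu)}{2\eta+\delta/2}+\alpha .$$
   *For $\alpha=\delta/8$ it tolerates noise $\eta$ under every distribution. The same holds for the dual class.*
   - *Every embedding in half-spaces with error at most $\frac12-\eta-\delta$ under the uniform distributions has dimension greater than $c(\delta)2^n$.*

3. *For all $n\ge1$ and $0<\delta<\frac12$, some class with $2^n$ hypotheses and $2^n$ inputs is learned to any error $\alpha$ without noise from $O(n^2/\delta)$ queries of tolerance $\Omega(\alpha\delta/n^2)$, as is its dual. Every embedding of this class in half-spaces with error at most $\frac12-\delta$ under the uniform distributions has dimension greater than $c(\delta)2^n$.*

**Remark 1.** Dimension $2^n$ suffices for an exact embedding, so for fixed $\delta$ the lower bounds have the largest possible order. By averaging, they also hold for the expected error of randomized embeddings.

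**Remark 2.** A learner with guarantee $\mathrm{opt}+\alpha$ and tolerance $\tau\le\alpha\le\frac14$ tolerates noise $\frac12-2\alpha$. Part 1 then gives an embedding of error $2\alpha$, which is faithful by Proposition 1. For a guarantee $R\cdot\mathrm{opt}+\alpha$ with $R>1$, parts 1 and 2 place the threshold at $\frac12(1-1/R)$.

Part 1 is the easier direction. It combines Lemma 2 with the $L^1$ duality used in [7] and the rounding of [12]. For the lower bounds we start from a class that is far from all small embeddings and make it learnable by changing few labels. The central step is that noise tolerance $\eta$ costs only slightly more than an $\eta$ fraction of the labels, whatever the original class.

The proof rests on the following two lemmas.

**Lemma 10** *For $0<s\le\frac12$ and every $N$, there is an $N\times N$ class for which every embedding in half-spaces of dimension at most $s^2N/(10\ln(2/s))$ has uniform error greater than $\frac12-s$.*

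**Lemma 11** *Fix $\eta,\delta>0$ with $\eta+\delta\le\frac12$. There is $C=C(\delta)$ for which the following holds. Let $|\mathcal H|,|\mathcal X|\le2^n$ with $n\ge2$. For all $A$, $D$ and $P$, one can change $A$ on a set of measure at most $\eta+\delta$ so that, for every $\alpha\in(0,1)$, the new class and its dual have $(n^C/\alpha,\ \alpha^2/n^C)$-learners with*
$$\mathrm{err}_\mu(f)\le\frac{\mathrm{opt}(\mu)}{2\eta}+\alpha\qquad\text{for every }\mu .$$

**Proof of Lemma 10:** This is the counting argument of [2]. Put $\lambda=\ln(2/s)$, $\xi=s^2/(10\lambda)$ and $M=\lfloor\xi N\rfloor$. We may assume $M\ge1$. By Theorem 4(b), embeddings of dimension at most $M$ produce at most
$$(8eN/M)^{2NM}\le\exp\big(2N^2\xi\ln(8e/\xi)\big)$$
label matrices. Since $\lambda\ge\ln4$,
$$\ln(8e/\xi)=\ln(20e)+\ln\lambda+2\lambda\le6\lambda .$$
The count is therefore at most $\exp(1.2s^2N^2)$. By Hoeffding's inequality, a uniformly random matrix is within relative distance $\frac12-s$ of a fixed one with probability at most $\exp(-2s^2N^2)$. A union bound finishes the proof. ∎

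### 4.1 The construction for Lemma 11

Put $\sigma=\delta/8$, take $J=J(\sigma)$ from Theorem 4(d), and set
$$k=\Big\lceil J\,(108\cdot3^Jn/\sigma)^2\Big\rceil,\qquad L=k^{2J},\qquad\theta=k^{-3J}.$$
For $1\le j\le J$ let $m_j=\binom kj$ and $\Lambda_j=3(3n)^{j/2}$. Write $\chi_S(w)=\prod_{i\in S}w_i$, and write $u\circ v$ for the coordinatewise product.

For uniform $w\in\{\pm1\}^k$, each value of $\sum_iw_i$ has probability at most $1/\sqrt k\le\sigma$. Also $\Pr[\sum_iw_i>0]\ge\frac12-\sigma\ge\eta+7\sigma$. Hence there is an integer $t\ge0$ such that $F(w)=\mathbf 1[\sum_iw_i>t]$ satisfies
$$\eta+4\sigma\le\mathbb EF\le\eta+5\sigma .$$

Take $g\le F$ from Theorem 4(d). Averaging over permutations of the coordinates, we may assume that $g$ is symmetric. It then has an orthonormal expansion
$$g(w)=c_0+\sum_{j=1}^Jc_j\,m_j^{-1/2}\sum_{|S|=j}\chi_S(w).$$
We have $\|g\|_1\le\mathbb EF+\sigma\le1$. Hölder's inequality gives $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$. With Theorem 4(c) this yields $\|g\|_2\le3^J$. Thus
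$$\eta+3\sigma\le c_0\le\tfrac12,\qquad|c_j|\le3^J.\tag{2}$$

Choose independent uniform vectors $u_h,v_x\in\{\pm1\}^k$ and define
$$A'(h,x)=\begin{cases}\operatorname{sgn}\langle u_h,v_x\rangle&\text{if }|\langle u_h,v_x\rangle|>t,\\ A(h,x)&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 12** *With probability greater than $1-\sigma$, the following holds for every $1\le j\le J$ and every $G=\sum_{|S|=j}a_S\chi_S$ with $\sum_S a_S^2=1$. Fewer than $L$ of the vectors $u_h,v_x$, counted with multiplicity, satisfy $|G|>\Lambda_j$.*

**Proof:** Fix $G$. Theorem 4(c) with $p=3n$ and Markov's inequality give
$$\Pr\big[|G|>2(3n)^{j/2}\big]\le2^{-3n}.$$
So at least $L$ of the vectors exceed this level with probability at most $(2^{n+1}2^{-3n})^L\le2^{-3L}$.

The unit sphere of coefficient vectors has an $m_j^{-1/2}$-net of size at most $(3\sqrt{m_j})^{m_j}\le2^{m_j^2}\le2^L$. Replacing a coefficient vector by a nearest net point changes every value of $G$ by at most $1$, and $2(3n)^{j/2}+1\le\Lambda_j$. The total failure probability is at most $J2^{-2L}<\sigma$. ∎

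A given label is changed by (3) exactly when $-A(h,x)\langle u_h,v_x\rangle>t$. This has probability $\mathbb EF\le\eta+5\sigma$. By Markov's inequality, the changed labels have measure at most $\eta+8\sigma$ with probability at least $3\sigma/(\eta+8\sigma)\ge6\sigma$. We can therefore fix vectors for which this bound and Lemma 12 both hold. From now on, errors of hypotheses refer to $A'$.

For a distribution $\nu$ on $\mathcal X\times\{\pm1\}$, put $\hat\nu(S)=\mathbb E_\nu\chi_S(-yv_x)$. Define the *score* of $h$ by
$$s_\nu(h)=\mathbb E_\nu\,g(-y\,u_h\circ v_x)=c_0+\sum_{j=1}^Jc_jm_j^{-1/2}\sum_{|S|=j}\hat\nu(S)\chi_S(u_h).\tag{4}$$
Polynomially many moments thus determine the scores of all hypotheses at once. The use of a one-sided polynomial to draw conclusions from moments follows [4, 10].

**Lemma 13** *For every $\nu$ and $h$, we have $s_\nu(h)\le\mathrm{err}_\nu(h)$. If every input has $\nu$-mass at most $\theta$, then fewer than $JL$ hypotheses have $s_\nu(h)<\eta+2\sigma$.*

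**Proof:** If $F(-y\,u_h\circ v_x)=1$, then $A'(h,x)=-y$. Since $g\le F$, the first claim follows.

Let $G$ be as in Lemma 12. It is homogeneous, so $|G(-yv_x)|=|G(v_x)|$. It is also bounded by $\sqrt{m_j}$. Applying Lemma 12 to the inputs gives
$$\Big|\sum_{|S|=j}a_S\hat\nu(S)\Big|\le\mathbb E_\nu|G(v_x)|\le\Lambda_j+L\theta\sqrt{m_j}\le2\Lambda_j .$$
Hence the vector $(\hat\nu(S))_{|S|=j}$ has Euclidean norm at most $2\Lambda_j$.

If this vector is nonzero, normalize it and apply Lemma 12 again, now to the hypotheses. In either case, all but fewer than $L$ hypotheses satisfy
$$\Big|\sum_{|S|=j}\hat\nu(S)\chi_S(u_h)\Big|\le2\Lambda_j^2=18(3n)^j .$$

Put $\rho=3n\sqrt{J/k}$, so that $\rho\le\sigma/(36\cdot3^J)$. Recall that $m_j\ge(k/J)^j$. Outside a set of fewer than $JL$ hypotheses, (2) and (4) give
$$|s_\nu(h)-c_0|\le18\cdot3^J\sum_{j\ge1}\rho^j\le36\cdot3^J\rho\le\sigma .$$
These hypotheses have score at least $\eta+2\sigma$. ∎

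### 4.2 The learner and the proof of the theorem

**Proof of Lemma 11:** Put $\kappa=\alpha\theta/4$ and use tolerance $\tau=\alpha\kappa\sigma/8$. The learner has three steps.

*Step 1: heavy inputs.* Name the inputs by distinct $n$-bit strings. Starting from the empty prefix, query the mass of both extensions of each retained prefix. Retain an extension if the answer is at least $3\kappa/4$.

A retained prefix has mass at least $\kappa/2$, so at most $2/\kappa$ are retained at each level. The final set $B$ has size at most $2/\kappa$ and contains every input of mass at least $\kappa$.

For $x_0\in B$, query $\mathbb E[y\,\mathbf 1(x=x_0)]$ and let $f(x_0)$ be the sign of the answer. The error of $f$ on $B$ exceeds that of any other function by at most $\tau|B|\le\alpha/4$.

*Step 2: a short list.* Let $\beta=\Pr[x\notin B]$. If $\beta>0$, let $\nu$ be $\mu$ conditioned on $x\notin B$. Query $\beta$, and for $1\le|S|\le J$ query
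$$\mathbb E_\mu\big[\mathbf 1(x\notin B)\,\chi_S(-yv_x)\big]=\beta\hat\nu(S).$$
By (2) and (4), the answers give for every $h$ an estimate of $\beta(s_\nu(h)-\eta-\sigma)$ with error at most
$$\tau\big(1+J3^Jk^{J/2}\big)<\alpha\sigma/4 .$$
Let $\mathcal L$ consist of the hypotheses whose estimate is at most zero. If $|\mathcal L|\ge JL$, replace it by the empty list.

Suppose $\beta\ge\alpha/4$. Then every input has $\nu$-mass at most $\kappa/\beta\le\theta$, and the estimation error is less than $\beta\sigma$. Every listed hypothesis has score below $\eta+2\sigma$, so by Lemma 13 the list is not discarded. Every $h$ with $\mathrm{err}_\nu(h)\le\eta$ has score at most $\eta$, so it is listed.

*Step 3: selection.* For each member of $\mathcal L$, and for each of the two constant functions, query the probability that $x\notin B$ and the function errs. Outside $B$, let $f$ be the candidate with the smallest answer.

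To bound the error, let $h^*$ be an optimal hypothesis. Write $\mathrm{opt}(\mu)=e_1+e_2$, where $e_1$ is its error on $B$ and $e_2$ its error outside $B$. There are three cases for the error of $f$ outside $B$.

- If $\beta<\alpha/4$, the error is less than $\alpha/4$.
- If $\beta\ge\alpha/4$ and $e_2\le\eta\beta$, then $h^*\in\mathcal L$. The error is at most $e_2+2\tau$.
- If $e_2>\eta\beta$, one of the constants has error at most $\beta/2<e_2/(2\eta)$. The error is at most $e_2/(2\eta)+2\tau$.

Since $2\eta<1$ and $2\tau\le\alpha/4$, in every case
$$\mathrm{err}_\mu(f)\le e_1+\frac\alpha4+\frac{e_2}{2\eta}+\frac\alpha4\le\frac{\mathrm{opt}(\mu)}{2\eta}+\alpha .$$

The number of queries is at most $(4n+2)/\kappa+(k+1)^J+JL+2$, and $\tau=\alpha^2\sigma k^{-3J}/32$. Since $k=O_\delta(n^2)$ and $n\ge2$, these have the required form. Definition (3) and Lemma 12 are symmetric in hypotheses and inputs, so the argument also applies to the dual. ∎

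**Proof of Theorem 9:**

*Part 1.* Take $K$ from Lemma 2. Let $V$ be spanned by its eigenvectors with eigenvalue at least $\tau^2/2$, so that $\dim V\le2(q+1)/\tau^2$. If $|b|\le1$ and $b\perp V$, then $\langle b,Kb\rangle_D\le\tau^2/2$. Lemma 2 gives $\langle b,h\rangle_D<1-2\eta$ for every $h$. By linear programming duality,
$$\min_{\psi\in V}\mathbb E_D|h-\psi|=\max_{b\perp V,\ |b|\le1}\langle b,h\rangle_D<1-2\eta .$$

Let $\psi$ attain the minimum and let $z$ be uniform in $[-1,1]$. For each $x$,
$$\Pr_z[\operatorname{sgn}(\psi(x)-z)\ne h(x)]\le\tfrac12|h(x)-\psi(x)|.$$
So some $z$ gives error at most $\frac12-\eta$. Map each input to the values of a basis of $V$, followed by the constant $1$. Map $h$ to the coefficients of $\psi$, followed by $-z$.

*Part 2.* Take $A$ from Lemma 10 with $N=2^n$ and $s=\delta/2$. Apply Lemma 11 under the uniform distributions, with $\eta+\delta/4$ in place of $\eta$ and $\delta/4$ in place of $\delta$. The resulting class $A'$ has the stated learners. If $\mathrm{opt}(\mu)\le\eta$ and $\alpha=\delta/8$, their error is at most
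$$\frac{\eta}{2\eta+\delta/2}+\frac\delta8\le\frac12-\frac\delta8\le\frac12-\tau .$$

The classes $A$ and $A'$ differ on at most an $\eta+\delta/2$ fraction of the labels. An embedding of $A'$ with error at most $\frac12-\eta-\delta$ therefore embeds $A$ with error at most $\frac12-\delta/2$. By Lemma 10 its dimension exceeds $c(\delta)2^n$.

*Part 3.* Take the same $A$, apply Lemma 7 with $\varepsilon=\delta/2$, and conclude in the same way. ∎

## 5 Discussion

By Corollary 3, the classes in part 3 of Theorem 9 are $1/\mathrm{poly}(n/\delta)$-informative. Both of their VC-dimensions are at most $n$. For fixed $\delta$ both are also $\Omega(n)$, because the nets of Theorem 4(a) would otherwise give embeddings smaller than the theorem allows. Informativeness in the sense of Definition 3 therefore does not give the polynomial embedding proposed in [21], by the Hebb rule or by any other method.

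### 5.1 Geometric interpretation

Each hypothesis in (3) agrees with a half-space outside a slab and is arbitrary inside it. Slightly more than a $2\eta$ fraction of the pairs lie outside the slabs. An embedding can get these right and must guess on the rest, which gives error about $\frac12(1-2\eta)$. An adversary who wants to hide the half-space must flip about half of the same labels, which costs noise about $\eta$. This is why the two thresholds coincide.

### 5.2 Relation to the Hebb rule

Up to sign, the first-order moments in (4) are the coordinates of the Hebb vector $\mathbb E[yv_x]$, and the other moments are its higher-order analogues. Away from heavy inputs, these statistics reduce an exponentially large class to a polynomial list. Correlations can thus nearly identify a hypothesis even when no small common set of features predicts its labels linearly.

### 5.3 Relation to random features

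Karchmer and Malach [14] state that, for every prior, most hypotheses of a class are represented to small constant error by a random embedding of dimension polynomial in the statistical-query dimension. If $m$ hypotheses have pairwise correlations at most $1/m$ in absolute value, the uniform prior on them has $\gamma(D,P)\le2/m$. The class in part 3 of Theorem 9, with $\delta=\frac14$, therefore has statistical-query dimension $\mathrm{poly}(n)$ under every distribution. With the uniform prior it is a counterexample to that statement. It also answers the question of [9] negatively when the representation may be randomized, approximate and adapted to the input distribution.

### 5.4 What remains open

Our results do not decide whether neural networks or decision trees have approximate embeddings of polynomial dimension. For explicit classes, Wunderlich [23] proves lower bounds on approximate embedding in terms of margin or bounded integer scores, and leaves unrestricted real embeddings open. Our lower bounds cover unrestricted embeddings, but only for classes obtained by counting. It also remains open whether the exponent $C(\delta)$ in part 2 of Theorem 9 can be made independent of $\delta$.
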